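# Can Three Links per Agent Match Centralized Control? Constant-Factor Optimal Consensus Under Communication Latency

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimum-variance consensus of $N$ identical noisy agents that use relative measurements. Any two agents may be linked, and the latencies are constant and form an arbitrary metric. For integrators of any order, we construct a memoryless linear controller with at most three links per agent and $(1+\varepsilon)N$ links in total. Its variance is within a constant factor of the best achievable by any causal controller, even a nonlinear one with unlimited memory and all-to-all communication. The factor is very large, but it depends only on $\varepsilon$ and the agent model. If latencies are at least one time unit, the same holds for every agent $1/a(s)$ with poles on the imaginary axis and none to its right. Two links per agent do not suffice. When channel sharing adds a delay that grows with the number of links, we determine exactly when sparse control beats all-to-all control by a diverging factor.

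## I. Introduction

Every link of a distributed controller brings information, and every link competes for a channel that takes time to deliver it. Ballotta, Jovanović, and Schenato [1] made the second effect part of the design problem. In their consensus model, each agent uses all measurements within $n$ hops, with a common delay $f(n)$. Through numerical optimization and an analysis of the ring, they found that a small $n$ can beat all-to-all communication. Their comparison covers static gains and one family of architectures. They left richer policies and more realistic delays open.

**Related work in control theory** has examined similar effects for convergence rates [2], [3], spatially invariant plants [4], and repeated static decisions [5]. For single integrators with static symmetric gains and one common delay, the smallest variance is known and is attained by the complete graph [6], [7]. The design methods in [7] exclude nonuniform delays. Without delays, the limitations of local relative feedback are studied in [8]–[10]. For a prescribed pattern of delays, optimal dynamic controllers can often be found by convex methods [11], [12].

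**Related work in network design** selects links and controllers jointly by numerical optimization [13], [14]. Spectral sparsification [15] approximates a Laplacian with $O(N)$ links, but under unequal delays the closed loop is not a function of one Laplacian. Links at many length scales are familiar from small-world models [16], including hierarchical graphs of degree three [17].

**Addressed Problem.** An advantage of sparse over dense static feedback could disappear once the dense controller may predict, relay, or act nonlinearly. A better architecture might also lie outside the $n$-hop family. We therefore ask how many links, and how much controller memory, are needed to compete with *all* causal controllers on *all* architectures.

**Original Contribution.** We show that, up to a constant factor, three links per agent and no memory are enough. This holds for every metric of constant latencies, for relative measurements, and for the agents of Assumption 2. To our knowledge, no guarantee of this kind was known for memoryless feedback with any number of links, even for single integrators. The constants in our proof are far too large for direct use: for single integrators, the smallest groups in the construction contain about $10^8$ agents. The results should be read as scaling laws.

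**Preview of Key Results.** Let $\rho_i(k)$ be the time agent $i$ needs to hear from $k$ agents, itself included. For integrators of order $p$, the best causal controller and our three-link controller both have variance of order

$$\mathcal H=\sum_{i=1}^N\sum_{k=2}^N\frac{\rho_i(k)^{2p-1}}{k(k-1)}.\tag{I.1}$$

Suppose next that allowing $n$ links per agent adds $f(n)$ to the propagation delays $d$. Optimized over all link sets and causal controllers, the variance for $n\ge3$ is of order

$$\underbrace{\mathcal H(d)}_{\text{network}}+\underbrace{Nf(n)^{2p-1}}_{\text{latency}}.\tag{I.2}$$

In the trade-off of [1], the network term decreases with $n$. In (I.2), it has reached its final order at $n=3$.

**Paper Outline.** Section II states the problem, and Section III bounds the variance of causal controllers from below. Section IV contains the main theorem and its construction. Section V treats architecture-dependent latency. Section VI shows that the sparsity bounds and the pole condition are sharp, and Section VII concludes. The longer proofs are in the Appendix.

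## II. Problem Setup

The agents $V=\{1,\dots,N\}$, $N\ge2$, obey

$$a(\partial_t)x_i=u_i+\dot w_i,\tag{II.1}$$

where $a$ is a real monic polynomial, the $w_i$ are independent standard Brownian motions, and all signals vanish for $t\le0$. Thus $x_i(t)=\int_0^tg(t-r)\,(u_i(r)\,dr+dw_i(r))$, where $g$ is the impulse response of $1/a$. With $\Omega=I-\mathbf 1\mathbf 1^\top/N$, the cost is

$$\sigma^2=\liminf_{t\to\infty}\mathbb E\|\Omega x(t)\|^2.$$

**Assumption 1 (Communication model).** Any two agents may be linked. Data travel between $i$ and $j$ in constant time $\tau_{ij}=\tau(i,j)$, where $\tau$ is a metric on $V$.

The triangle inequality is automatic when $\tau_{ij}$ is the latency of the fastest route.

**Assumption 2 (Agent model).** One of the following holds.

- **(I)** $a(s)=s^p$ with $p\ge1$.
- **(G)** $a$ has roots on the imaginary axis and none with positive real part. The largest multiplicity on the axis is $p$, and $\tau_{ij}\ge1$ for $i\ne j$.

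Case (G) includes oscillators and double integrators with a fixed local velocity loop, $a(s)=s(s+\eta)$. We write $\nu=2p-1$.

**Feedback Control.** A controller is *causal* if $\mathbb E\int_0^tu_i^2<\infty$ for all $t$ and $u_i(t)$ is measurable with respect to the information $\mathcal I_i(t)$. This information is generated by:

- a shared random seed independent of the noise;
- the mismatches $x_j(r)-x_i(r)$ for $j\neq i$ and $r\le t-\tau_{ij}$;
- the earlier information $\mathcal I_j(t-\tau_{ij})$ of every other agent.

There is no restriction on memory, computation, or message size. As in [1], both terms of a mismatch carry the same time stamp. We denote by $\sigma_*^2(\tau)$ the infimum of $\sigma^2$ over causal controllers.

A *memoryless* controller on an undirected link set $E$, with link delays $\ell_e$, has the form

$$u_i(t)=-\sum_{e=\{i,j\}\in E}K_e(\partial_t)(x_i-x_j)(t-\ell_e),\tag{II.2}$$

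where each $K_e$ is a real polynomial with $\deg K_e<\deg a$. This is static feedback of the relative state. It is P control for single integrators and PD control for double integrators. It is causal when $\ell_e=\tau_e$.

**Problem 1.** Find a sparse link set and gains in (II.2) whose variance is within a factor of $\sigma_*^2(\tau)$ that depends neither on $N$ nor on $\tau$.

Let $\rho_i(k)$ be the $k$th smallest of $\tau_{i1},\dots,\tau_{iN}$, and define $\mathcal H(\tau)$ by (I.1). The definition also applies to pseudometrics. The function $\mathcal H$ is monotone and homogeneous of degree $\nu$.

We fix $\varepsilon\in(0,1]$. The letters $c$ and $C$ denote positive constants that depend only on $a$ and $\varepsilon$, and $\asymp$ denotes equality up to such constants.

## III. Performance Limit of Causal Controllers

Relative feedback cannot remove a disturbance that is common to all agents in view. It can only average it with other disturbances, and latency limits how many are available.

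**Proposition 1 (Causal lower bound).** Under Assumptions 1 and 2, every causal controller satisfies

$$\sigma^2\ge\sum_{i=1}^N\sum_{k=2}^N\frac1{k(k-1)}\int_0^{\rho_i(k)/2}g(r)^2\,dr\ \ge\ c\,\mathcal H(\tau).\tag{III.1}$$

*Proof.* We split the error by the age of the disturbance, as is customary in decentralized LQG control [11], [12]. See Appendix A. ∎

## IV. Control Design

**Theorem 1 (Three links per agent).** Under Assumptions 1 and 2, there is a link set $E$ with maximum degree at most three and $|E|\le(1+\varepsilon)N$ that has the following property. For all constant delays $\ell_e\in[0,\tau_e]$, there are gains for which (II.2) makes the consensus error dynamics exponentially stable and

$$\sigma^2\le C\,\mathcal H(\tau).$$

In case (I), the gains are positive and do not depend on the $\ell_e$. In both cases $\sigma_*^2(\tau)\asymp\mathcal H(\tau)$, and the controller with $\ell_e=\tau_e$ solves Problem 1.

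The construction arranges the agents in nested groups and aligns the averages of sibling groups. Each level is made slower than the typical loop below it. This costs little because there are far fewer groups at the higher level. In return, a group is almost rigid on the time scale of its external links, so a small fraction of its agents can represent it.

### A. Controller Architecture

We use the parameters

$$\delta=2^{-p-3},\quad\Lambda=\frac{2592}{\delta^2},\quad\beta=(2\Lambda)^\nu,\quad Q=12\beta,\quad n_m=\Big\lceil\frac{6Q}{\varepsilon}\Big\rceil Q^m,\quad c_0=\frac1{(3n_0)^2}.$$

Let $m^*$ be the least $m\ge0$ with $N\le3n_m$.

**Lemma 1 (Balanced hierarchy).** There are partitions $\mathcal P_0,\dots,\mathcal P_{m^*}=\{V\}$ of $V$, each refining the next, and a center $o_A\in V$ for each of their sets $A$, such that $n_m\le|A|\le3n_m$ for $A\in\mathcal P_m$, $m<m^*$, and

$$\sum_AR_A^\nu\le C\,\mathcal H(\tau),\qquad R_A=\frac1{|A|}\sum_{i\in A}\tau(i,o_A).$$

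The first sum runs over all levels.

*Proof.* See Appendix B. ∎

We call these sets *groups*, and those of level zero *cells*. They form a tree with root $V$. A group $A$ that is not a cell has $k_A\le3Q$ children, and $k_A\ge Q/3$ if $A\ne V$.

**Time Constants.** For a cell $A$, let $t_A=2\max_{i\in A}\tau(i,o_A)$. Going up the tree, define for each group $A$ and its children $B$

$$\hat\theta_B=\Lambda_Bt_B+2\tau(o_B,o_A),\qquad t_A=\Big(\frac2{k_A}\sum_B\hat\theta_B^\nu\Big)^{1/\nu},\qquad\theta_B=\max(\hat\theta_B,t_A).\tag{IV.1}$$

Here $\Lambda_B=(3n_0)^3\Lambda$ if $B$ is a cell, and $\Lambda_B=\Lambda$ otherwise.

A child is *fast* if $\theta_B=t_A$. By Markov's inequality, at least half of the children are fast. Put $\mu_B=|B|/|A|$. Sibling sizes differ by a factor of at most three, so $\mu_B\le3/k_A$. Moreover, $\theta_B\ge t_A$ and $\sum_B\theta_B^\nu\le\frac32k_At_A^\nu$. Since $p\le\nu$, we obtain

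$$\sum_{B\text{ fast}}\mu_B\ge\frac14,\qquad\sum_B\mu_B\theta_B^q\le\frac92t_A^q\quad(1\le q\le p).\tag{IV.2}$$

**Ports.** Each group $B\ne V$ of level $m$ receives two sets of $\beta^m$ cells, its *ports* $P_B$ and its *spares* $S_B$. For a cell, $P_B=S_B=\{B\}$. Any other $B\neq V$ has at least $Q/6=2\beta$ fast children, and we choose two disjoint sets of $\beta$ of them. The spares of the first set form $P_B$, and the spares of the second form $S_B$.

**Links.** Each link $e$ has a weight $h_e$ and a time constant $\theta_e$, and it belongs to one group.

1. Join the agents of each cell $A$ by a path. These links belong to $A$ and have $h_e=1$ and $\theta_e=t_A$.
2. For each pair of siblings $B,B'$ of level $m$ with parent $A$, match $P_B$ with $P_{B'}$ bijectively. Place one *long link* between each matched pair of cells. These links belong to $A$ and have

$$h_e=\frac{|B||B'|}{|A|\,\beta^m},\qquad\theta_e=\max(\theta_B,\theta_{B'}).$$

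**Lemma 2 (Sparsity).** The endpoints of the long links can be chosen so that the maximum degree is at most three. Moreover, $|E|\le(1+\varepsilon)N$ and $\tau_e\le\theta_e$ for all $e\in E$.

*Proof.* A port of a group of positive level is not a spare of that group, so no ancestor uses it. Each cell is therefore a port of itself and of at most one other group. It meets at most $6Q\le n_0$ long links, which we assign to distinct agents. There are at most $6QN/n_0\le\varepsilon N$ long links and fewer than $N$ path links.

By induction on the level, every agent in a cell of $P_B\cup S_B$ is within $t_B/2$ of $o_B$, and hence within $\theta_B/2$ of the center of the parent $A$. The induction continues because $\theta_B=t_A$ for fast children. The triangle inequality now gives $\tau_e\le\theta_e$ for both kinds of link. ∎

### B. Decoupling and Model Approximation

Let $b_e$ be the incidence vector of $e=\{i,j\}$, so that $b_e^\top x=x_i-x_j$. For a path link, put $\bar b_e=b_e$. For a long link between siblings $B\ni i$ and $B'\ni j$, put $\bar b_e=\mathbf 1_B/|B|-\mathbf 1_{B'}/|B'|$. The matrices

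$$F_q=\sum_eh_e\theta_e^{-q}\,\bar b_e\bar b_e^\top,\qquad0\le q\le p,$$

describe an ideal controller whose long links act on group averages. In the rest of this section, all matrices act on the complex subspace $\mathbf 1^\perp$.

**Lemma 3 (Decoupling).** There are an orthonormal basis $\phi_2,\dots,\phi_N$ of $\mathbf 1^\perp$ and times $T_j$, each equal to some $\theta_e$, such that

$$F_q\phi_j=\lambda_{jq}T_j^{-q}\phi_j,\qquad c_0\le\lambda_{jq}\le4,\qquad\sum_jT_j^\nu\le C\,\mathcal H(\tau).$$

**Lemma 4 (Ports represent their groups).** For $1\le q\le p$ and all $x$,

$$\sum_eh_e\theta_e^{-q}\,|(b_e-\bar b_e)^\top x|^2\le\delta^2\,x^*F_qx.$$

*Proofs.* See Appendices C and D. ∎

### C. Stability Analysis

Put $\gamma=c_0^2/128$ and $\alpha_q=\gamma^{q(q+1)/2}$, and note that $4\gamma\le\delta$. For delays $\ell_e\in[0,\theta_e]$ and $1\le r\le p$, define

$$L_q(z)=\sum_eh_e\theta_e^{-q}e^{-z\ell_e}\,b_eb_e^\top,$$

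$$M_r(z)=z^rI+\sum_{q=1}^r\alpha_qz^{r-q}L_q(z),\qquad W_r(z)=|z|^rI+\sum_{q=1}^r\alpha_q|z|^{r-q}F_q.$$

By Lemma 3, $W_r(z)$ is positive definite.

**Proposition 2 (Uniform stability margin).** If $\operatorname{Re}z\ge0$, every singular value of $W_r(z)^{-1/2}M_r(z)W_r(z)^{-1/2}$ is at least $2^{-p-1}$.

*Proof.* Let $\bar M_r$ be $M_r$ with each $L_q$ replaced by $F_q$. Its eigenvalue on $\phi_j$ is $\chi(z)=\sum_{q=0}^r\chi_qz^{r-q}$, where $\chi_0=1$ and $\chi_q=\alpha_q\lambda_{jq}T_j^{-q}$ for $q\ge1$. The corresponding eigenvalue of $W_r$ is $\chi(|z|)$. For $1\le q<r$,

$$\frac{\chi_q^2}{\chi_{q-1}\chi_{q+1}}\ge\frac{c_0^2}{16\gamma}=8.$$

A polynomial with positive coefficients has only real roots if all these ratios exceed four (the Hutchinson–Kurtz criterion [18]). The roots of $\chi$ are thus negative. Since $|z+t|\ge(|z|+t)/2$ for $t>0$, we get $|\chi(z)|\ge2^{-p}\chi(|z|)$. Hence the singular values of $W_r^{-1/2}\bar M_rW_r^{-1/2}$ are at least $2^{-p}$.

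Write $\|x\|_q^2=x^*F_qx$ and

$$e^{-z\ell_e}b_eb_e^\top-\bar b_e\bar b_e^\top=e^{-z\ell_e}(b_eb_e^\top-\bar b_e\bar b_e^\top)+(e^{-z\ell_e}-1)\bar b_e\bar b_e^\top.$$

We have $|e^{-z\ell_e}|\le1$ and $|e^{-z\ell_e}-1|\le|z|\theta_e$. Lemma 4 and Cauchy–Schwarz give

$$|y^*(L_q-F_q)x|\le(2\delta+\delta^2)\|y\|_q\|x\|_q+|z|\,\|y\|_{q-1}\|x\|_{q-1}.$$

Multiply by $\alpha_q|z|^{r-q}$ and sum over $q$. Using $\alpha_q\le\gamma\alpha_{q-1}$, $F_0\preceq4I$, and Cauchy–Schwarz again, we obtain

$$|y^*(M_r-\bar M_r)x|\le(3\delta+4\gamma)\,(y^*W_ry)^{1/2}(x^*W_rx)^{1/2}.$$

The claim follows from $3\delta+4\gamma\le2^{-p-1}$. ∎

### D. Feedback Gains and Variance

Let $z_l$ be the distinct roots of $a$ on the imaginary axis, with multiplicities $p_l$. We build the architecture for the metric $\Gamma\tau$, where $\Gamma=1$ in case (I) and $\Gamma\ge1$ is fixed below in case (G). The gains are

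$$K_e(s)=h_e\,a(s)\sum_le^{z_l\ell_e}\sum_{q=1}^{p_l}\frac{\alpha_q}{\theta_e^q(s-z_l)^q}.\tag{IV.3}$$

This is a real polynomial of degree less than $\deg a$. Combining low gains with a phase correction is a known remedy for input delays [19]. For single and double integrators, (IV.3) reads

$$K_e=\frac{\gamma h_e}{\theta_e}\qquad\text{and}\qquad K_e(s)=h_e\Big(\frac{\gamma}{\theta_e}s+\frac{\gamma^3}{\theta_e^2}\Big).$$

*Proof of Theorem 1.* The error $\Omega x$ obeys a retarded equation with characteristic matrix

$$\Delta(s)=a(s)I+\sum_eK_e(s)e^{-s\ell_e}b_eb_e^\top.$$

Such an equation is exponentially stable if $\Delta(s)$ is invertible for $\operatorname{Re}s\ge0$ [20, Ch. 7]. In that case Plancherel's theorem gives $\sigma^2=\frac1{2\pi}\int\|\Delta(\mathrm i\omega)^{-1}\|_F^2\,d\omega$.

Let $\operatorname{Re}s\ge0$. Choose a nearest $z_l$, and put $z=s-z_l$ and $r=p_l$. Then

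$$\Delta(s)=\frac{a(s)}{z^r}\big(M_r(z)+z^r\mathcal R(s)\big),\qquad\mathcal R(s)=\sum_{l'\ne l}\sum_{q=1}^{p_{l'}}\frac{\alpha_qL_q(s-z_{l'})}{(s-z_{l'})^q}.$$

The distance from $s$ to any root of $a$ other than $z_l$ is at least a constant. Therefore the polynomial $a(s)/z^r$ has modulus at least $c$.

In case (I), $\mathcal R=0$. In case (G), Lemmas 2 and 3 give $T_j\ge\Gamma$. Lemma 4 then gives $\|L_q\|\le(1+\delta)^2\|F_q\|\le16/\Gamma$ on the closed right half-plane. We fix $\Gamma$, depending only on $a$, so that $\|\mathcal R(s)\|\le2^{-p-2}$.

Put $W=W_r(z)$. Since $W\succeq|z|^rI$, Proposition 2 shows that $\Delta(s)$ is invertible, with $\Delta(s)^{-1}=W^{-1/2}ZW^{-1/2}$ and $\|Z\|\le C$. In the basis $(\phi_j)$, where $W$ is diagonal,

$$\|\Delta(s)^{-1}\|_F^2=\sum_{j,k}\frac{|Z_{jk}|^2}{W_{jj}W_{kk}}\le\sum_{j,k}|Z_{jk}|^2\,\frac{W_{jj}^{-2}+W_{kk}^{-2}}2\le C\operatorname{tr}W^{-2}.$$

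Consequently,

$$\sigma^2\le C\sum_{l,j}\int_{-\infty}^\infty\frac{d\omega}{(|\omega|^{p_l}+\alpha_{p_l}c_0T_j^{-p_l})^2}\le C\sum_{l,j}T_j^{2p_l-1}\le C\sum_jT_j^\nu.$$

The last step uses $p_l=p$ in case (I) and $T_j\ge1$ in case (G). By Lemma 3, the last sum is at most $C\mathcal H(\Gamma\tau)=C\Gamma^\nu\mathcal H(\tau)$. Lemma 2, formula (IV.3), and Proposition 1 give the remaining claims. ∎

## V. The Centralized-Distributed Trade-Off

We now let the latency depend on the architecture.

**Assumption 3 (Shared channel).** A link $e=\{i,j\}$ with channel share $r_e>0$ has delay $d_{ij}+f(1/r_e)$. The propagation delays $d$ form a pseudometric. The function $f$ is positive and nondecreasing, with $f\ge1$ in case (G). The *load* of agent $i$ is $\bar r_i=\sum_{e\ni i}r_e$.

Throughout this section, the agents satisfy Assumption 2. Causality on a connected link set refers to the shortest-path metric of its delays.

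### A. Equal Shares

If each agent divides its channel into $n$ parts, every link incurs the delay $f(n)$, in the spirit of [1]. Let $J(n)$ be the infimum of the variance over connected link sets of maximum degree at most $n$, with all shares $1/n$, and over all causal controllers. Then $J(N-1)$ is the all-to-all optimum.

**Corollary 1 (Trade-off).** Under Assumption 3, for $3\le n\le N-1$,

$$J(n)\asymp\mathcal H(d)+Nf(n)^\nu,$$

and a memoryless controller with at most three links per agent attains this order. Hence, along any sequence of networks with $N\geq4$ and fixed $a$ and $f$,

$$\frac{J(N-1)}{J(3)}\to\infty\quad\Longleftrightarrow\quad\frac{f(N-1)^\nu}{1+\mathcal H(d)/N}\to\infty.\tag{V.1}$$

*Proof.* Every path delay dominates the metric $\tau_{ij}=d_{ij}+f(n)$, $i\ne j$, and direct links attain it. Proposition 1 and Theorem 1 give $J(n)\asymp\mathcal H(\tau)$. Passing from $d$ to $\tau$ adds $f(n)$ to each $\rho_i(k)$ with $k\ge2$, and the weights in (I.1) sum to $N-1$. ∎

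Criterion (V.1) quantifies how fast delays must grow for sparse control to win by a diverging factor. If $\mathcal H(d)=O(N)$, any unbounded $f$ is enough.

### B. Arbitrary Shares

A dense architecture might do better by giving more bandwidth to its important links. This gains at most a constant factor over three links.

**Theorem 2 (Joint design).** Let Assumption 3 hold, with $f(3y)\le\kappa f(y)$ for all $y>0$. Take any connected link set, any shares, and any causal controller on them, with variance $\sigma_0^2$. Then there is a memoryless controller with at most three links per agent such that no agent has a larger load and $\sigma^2\le C\kappa^\nu\sigma_0^2$.

*Proof.* Let $\bar r_i$ be the original loads. For $i\ne j$, put

$$\tau_{ij}=d_{ij}+\max\{f(1/\bar r_i),f(1/\bar r_j)\}.$$

This is a metric. A path from $i$ to $j$ starts with a link of share at most $\bar r_i$ and ends with a link of share at most $\bar r_j$. Its delay is therefore at least $\tau_{ij}$, and Proposition 1 gives $\sigma_0^2\ge c\mathcal H(\tau)$.

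Apply Theorem 1 to $\kappa\tau$, and give each new link $\{i,j\}$ the share $\min(\bar r_i,\bar r_j)/3$. No load increases, and each delay is at most $\kappa\tau_{ij}$. Thus $\sigma^2\le C\kappa^\nu\mathcal H(\tau)$. ∎

### C. Lattices and the Ring

On a $D$-dimensional torus with equal sides and one time unit of latency per hop, $\rho_i(k)$ is of order $k^{1/D}$. Table I evaluates (I.1) and compares it with the fixed-range, bounded-gain static feedback of [8].

**Table I.** Order of the variance per agent, $\sigma^2/N$.

| Agent | Feedback | $D=1$ | $D=2$ | $D=3$ | $D=4$ |
|---|---|---|---|---|---|
| $1/s$ | Fixed range [8] | $N$ | $\log N$ | $1$ | $1$ |
| $1/s$ | Three links, and causal optimum | $\log N$ | $1$ | $1$ | $1$ |
| $1/s^2$ | Fixed range [8] | $N^3$ | $N$ | $N^{1/3}$ | $\log N$ |
| $1/s^2$ | Three links, and causal optimum | $N^2$ | $N^{1/2}$ | $\log N$ | $1$ |

On the ring, the $n$-hop controllers of [1] with common delay $n$ are causal for this metric. No choice of $n$ brings them near the optimal total variance, which is of order $N\log N$.

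**Proposition 3 (Cost of a single scale).** For single integrators on a ring, every stabilizing symmetric proportional controller with range $n<N/2$ and common delay $n$ has $\sigma^2\ge cN^{3/2}$.

*Proof.* See Appendix E. ∎

## VI. Limits of Sparse Memoryless Feedback

If all latencies equal one, then $\mathcal H=N-1$, and Theorem 1 gives bounded variance per agent. This example already shows that the sparsity bounds are sharp.

**Proposition 4 (Sharpness).**

1. Let all link delays equal one, and let Assumption 2 hold. Every causal controller on a connected link set of maximum degree two has $\sigma^2\ge cN\log N$.
2. Let all link delays equal one, and let $a(s)=s$. Stabilizing memoryless controllers with $N+o(N)$ links have $\sigma^2/N\to\infty$.
3. Let $a$ have a root with positive real part, and let $N=2$. For all sufficiently large link delays, no memoryless controller is stabilizing, although $\sigma_*^2<\infty$.

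*Proof.* See Appendix E. ∎

## VII. Conclusion and Future Research

For relative-measurement consensus under Assumptions 1 and 2, the order of the optimal variance is given by (I.1), and static gains on three links per agent attain it. Memory, nonlinearity, and further links improve it by at most a constant factor. In the shared-channel model, the delay caused by those further links outweighs this gain whenever (V.1) holds.

The best constant in Theorem 1 remains unknown, and our proof does not give a practical one. Our channel model also charges a link only to its endpoints. Interference with other agents, time-varying delays, and measurement noise are not covered.

## Appendix

### A. Proof of Proposition 1

Let $\mathcal G_i(t)$ be generated by the seed and the variables $w_j(r)-w_i(r)$ with $r\le t-\tau_{ij}$. The triangle inequality and the identity $w_k-w_j=(w_k-w_i)-(w_j-w_i)$ give $\mathcal G_j(t-\tau_{ij})\subseteq\mathcal G_i(t)$. The mismatch $x_j-x_i$ is determined by the past of $u_j-u_i$ and $w_j-w_i$. Induction over time intervals of length $\min_{i\ne j}\tau_{ij}$ therefore gives $\mathcal I_i(t)\subseteq\mathcal G_i(t)$.

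Fix $t$. We can write $x_i(t)=\int_0^tg(t-r)\,dw_i(r)+U_i$, where $U_i\in L^2$ is $\mathcal G_i(t)$-measurable.

Let $\Pi$ be the orthogonal projection onto the space $\mathcal W$ of Wiener integrals over $[0,t]$. Let $\mathcal W_i\subseteq\mathcal W$ be the closed span of the noise differences that generate $\mathcal G_i(t)$. An element of $\mathcal W$ orthogonal to $\mathcal W_i$ is centered and independent of $\mathcal G_i(t)$, so it is orthogonal to $U_i$. Thus $\Pi U_i\in\mathcal W_i$. It follows that

$$\Pi x_i(t)=\sum_j\int_0^t\Phi_{ij}(t-r)\,dw_j(r)$$

for a deterministic kernel that satisfies, almost everywhere,

$$\sum_j\Phi_{ij}(r)=g(r),\qquad\Phi_{ij}(r)=0\ \text{ if }r<\tau_{ij}.$$

Let $v_i(r)$ count the agents within distance $r$ of $i$. By Cauchy–Schwarz, the $i$th row satisfies $\|\Phi_i(r)\|^2\ge g(r)^2/v_i(2r)$. Rows $i$ and $j$ have disjoint supports when $\tau_{ij}>2r$. Hence

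$$\|\Omega\Phi(r)\|_F^2=\frac1{2N}\sum_{i,j}\|\Phi_i-\Phi_j\|^2\ge\sum_i\frac{N-v_i(2r)}N\|\Phi_i\|^2\ge g(r)^2\sum_i\Big(\frac1{v_i(2r)}-\frac1N\Big).$$

The last parenthesis equals $\sum_{k:\rho_i(k)>2r}1/(k(k-1))$. Since $\mathbb E\|\Omega x(t)\|^2\ge\int_0^t\|\Omega\Phi(r)\|_F^2\,dr$, letting $t\to\infty$ proves the first inequality in (III.1).

In case (I), $\int_0^Tg^2=cT^\nu$. In case (G), $g(t)=t^{p-1}(\psi(t)+o(1))$, where $\psi$ is a nonzero linear combination of the functions $e^{z_lt}$. Therefore $T^{-\nu}\int_0^Tg^2$ has a positive limit as $T\to\infty$. It is also continuous and positive, so it is bounded below for $T\ge1/2$. This proves the second inequality. ∎

### B. Proof of Lemma 1

**Greedy Clustering.** We use the greedy selection behind the density nets of [21]. Consider items with positive masses, located at points of $V$, with total mass at least $k$. Let $s(v)$ be the least radius around item $v$ that contains mass at least $k$. We claim that the items can be split into classes of mass at least $k$, each with a center within $2s(v)$ of each of its items $v$.

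Scan the items by nondecreasing $s$. Select $v$ as a center if no earlier center lies within $2s(v)$. Then assign every item to a nearest center. Distinct centers $o,o'$ are more than $2\max(s(o),s(o'))$ apart, so all items within $s(o)$ of $o$ are assigned to $o$. This proves the claim.

If each item has mass at most $k$, we can also make all class masses at most $3k$. From any heavier class, repeatedly split off a part of mass in $[k,2k)$, keeping the same center.

**Levels Below the Root.** For $0\le m<m^*$, we cluster with $k=n_m$. At level zero, the items are the agents, with unit masses. At level $m\ge1$, they are the groups $B\in\mathcal P_{m-1}$, located at $o_B$, with masses $|B|\le n_m$.

Let $D_m(i)$ be the distance from $i$ to the center of its level-$m$ group, and let $\|\cdot\|$ denote the $\ell^\nu$ norm over agents. Then $D_0(i)\le2\rho_i(2n_0)$. For $m\ge1$,

$$D_m(i)\le D_{m-1}(i)+2s(B_i),$$

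where $B_i\in\mathcal P_{m-1}$ contains $i$.

To bound $s(B_i)$, cluster the individual agents with $k=2n_m$. For $i$ in one of the resulting classes $X$, the distance from $o_{B_i}$ to the center of $X$ is at most

$$\tilde D(i)=2\rho_i(2n_m)+D_{m-1}(i).$$

Put $\tilde D_X=\big(\frac2{|X|}\sum_{i\in X}\tilde D(i)^\nu\big)^{1/\nu}$. At least half of the agents of $X$ satisfy $\tilde D(i)\le\tilde D_X$. Their groups have total mass at least $n_m$, so $s(B_i)\le\tilde D(i)+\tilde D_X$ for every $i\in X$. The function $i\mapsto s(B_i)$ thus has norm at most $3\|\tilde D\|$, and

$$\|D_m\|\le7\|D_{m-1}\|+12\|\rho(2n_m)\|.$$

Divide by $n_m^{1/\nu}$, use $7Q^{-1/\nu}\le1/2$, and apply Minkowski's inequality over $m$. This gives

$$\sum_{m<m^*}\frac{\|D_m\|^\nu}{n_m}\le24^\nu\sum_{m<m^*}\frac{\|\rho(2n_m)\|^\nu}{n_m}\le6\cdot24^\nu\,\mathcal H.$$

For the last step, the ranges $2n_m<k\le3n_m$ are disjoint and lie in $[2,N]$, and $1/(k(k-1))$ sums to $1/(6n_m)$ over each of them. By Jensen's inequality, the left side bounds $\sum_{A\ne V}R_A^\nu$.

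**The Root.** Put $k^*=\lfloor N/2\rfloor+1$, and let $o_V$ minimize $\rho_i(k^*)$. Two balls that each contain $k^*$ agents intersect, so $\tau(i,o_V)\le2\rho_i(k^*)$. Since $\sum_{k=k^*}^N1/(k(k-1))\ge1/N$, we obtain $R_V^\nu\le2^\nu\mathcal H$. ∎

### C. Proof of Lemma 3

For a cell $A$, let $U_A$ be the space of zero-sum vectors supported on $A$. For any other group, require in addition that the vectors be constant on each child. Then $\mathbf 1^\perp$ is the orthogonal sum of the $U_A$, and $\bar b_e\in U_A$ whenever $e$ belongs to $A$. We can therefore treat each $U_A$ separately.

On a cell, $F_q$ is $t_A^{-q}$ times a path Laplacian, whose nonzero eigenvalues lie in $[|A|^{-2},4]$. We take $T=t_A$ for these modes.

For any other group, order the children $B_1,\dots,B_{k_A}$ by nondecreasing time constant, and write $\theta_l$ and $\mu_l$ for their parameters. If $x\in U_A$ has value $x_l$ on $B_l$, then $F_qx$ has value

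$$\sum_{l'}\mu_{l'}\,\theta_{\max(l,l')}^{-q}(x_l-x_{l'})$$

on $B_l$. For $2\le j\le k_A$, take

$$x_l=\mu_j\ \ (l<j),\qquad x_j=-\sum_{l<j}\mu_l,\qquad x_l=0\ \ (l>j).$$

These vectors form an orthogonal basis of $U_A$. Substitution shows that the $j$th is an eigenvector of $F_q$ with eigenvalue $\sum_l\mu_l\theta_{\max(j,l)}^{-q}$. Fast children have the smallest time constant, so by (IV.2) this eigenvalue lies in $[\theta_j^{-q}/4,\theta_j^{-q}]$. We take $T=\theta_j$, the time constant of the links between $B_1$ and $B_j$.

It remains to bound the sum of the $T_j^\nu$. Let $\Theta$ be the $\ell^\nu$ norm of $(\hat\theta_B)_{B\ne V}$. The terms in (IV.1) satisfy three estimates:

- If $B$ is a cell, then $t_B\le6n_0R_B$.
- If $B\ne V$ is not a cell, then $k_B\ge Q/3$ gives $(\Lambda t_B)^\nu\le2^{-\nu}\sum_{B'}\hat\theta_{B'}^\nu$, where $B'$ runs over its children.
- If $A$ is the parent of $B$, averaging the triangle inequality over $B$ gives $\tau(o_B,o_A)\le R_B+3QR_A$.

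By Minkowski's inequality and Lemma 1, $\Theta\le\Theta/2+C\mathcal H^{1/\nu}$. Finally, $\sum_B\theta_B^\nu\le3\Theta^\nu$, so

$$\sum_jT_j^\nu\le3n_0\sum_{\text{cells }A}t_A^\nu+3\Theta^\nu\le C\mathcal H.\qquad∎$$

### D. Proof of Lemma 4

Let $\bar x_B$ be the average of $x$ on $B$. Let $\mathcal F_A$ be the part of $x^*F_qx$ due to the links that belong to $A$. If $A$ is not a cell, then

$$\mathcal F_A=\sum_{\{B,B'\}}\frac{|B||B'|}{|A|}\,\frac{|\bar x_B-\bar x_{B'}|^2}{\max(\theta_B,\theta_{B'})^q},$$

where the sum runs over pairs of children. For $B\ne V$, define

$$\eta_B=\max_{\mathcal S\in\{P_B,S_B\}}\frac1{|\mathcal S|}\sum_{X\in\mathcal S}\max_{i\in X}|x_i-\bar x_B|^2,\qquad Y_B=\frac{|B|\,\eta_B}{\theta_B^q}.$$

A long link has $(b_e-\bar b_e)^\top x=(x_i-\bar x_B)-(x_j-\bar x_{B'})$. Each port of $B$ is used once for each sibling $B'$, and $\sum_{B'}|B'|\le|A|$. The left side of Lemma 4 is therefore at most $2\sum_BY_B$.

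For a cell, the spectral gap of the path gives $\eta_B\le c_0^{-1}t_B^q\mathcal F_B$. Hence

$$Y_B\le(3n_0)^3(t_B/\theta_B)^q\mathcal F_B\le\mathcal F_B/\Lambda.$$

Now let $A\ne V$ have children, and let $B$ be a fast one. Then $\max(\theta_B,\theta_{B'})=\theta_{B'}$ for every child $B'$. Applying Cauchy–Schwarz to $\bar x_B-\bar x_A=\sum_{B'}\mu_{B'}(\bar x_B-\bar x_{B'})$ and using (IV.2), we get

$$|B||\bar x_B-\bar x_A|^2\le\frac92t_A^q\sum_{B'}\frac{|B||B'|}{|A|}\frac{|\bar x_B-\bar x_{B'}|^2}{\theta_{B'}^q}.$$

Summing over fast $B$ counts each pair at most twice, so the total is at most $9t_A^q\mathcal F_A$. By the construction of ports and spares,

$$\eta_A\le\frac2\beta\sum_{B\text{ fast}}\big(\eta_B+|\bar x_B-\bar x_A|^2\big).$$

We have $|A|\le36\beta|B|$ and $\theta_A\ge\Lambda t_A$, and $\theta_B=t_A$ for fast $B$. Therefore

$$Y_A\le\frac{72}\Lambda\Big(\sum_{B\text{ fast}}Y_B+9\mathcal F_A\Big).$$

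Sum over all groups other than $V$. Since $72/\Lambda\le1/2$, we obtain $\sum_BY_B\le(1296/\Lambda)\,x^*F_qx$. The lemma follows from $2592/\Lambda=\delta^2$. ∎

### E. Proofs of Propositions 3 and 4

Consider single integrators with a common delay $\ell$ and a symmetric gain matrix $K$ with $K\mathbf 1=0$. By [1, Proposition 1], stability requires the eigenvalues $\lambda_2\le\dots\le\lambda_N$ of $K$ on $\mathbf 1^\perp$ to lie in $(0,\pi/(2\ell))$. In that case

$$\sigma^2=\sum_{j\ge2}\frac{1+\sin(\lambda_j\ell)}{2\lambda_j\cos(\lambda_j\ell)}\ge\sum_{j\ge2}\frac1{2\lambda_j}.\tag{E.1}$$

**Proposition 3.** Take $x_j=e^{2\pi\mathrm ij/N}$, which is orthogonal to $\mathbf 1$, and write $x^*Kx=-\frac12\sum_{i,j}K_{ij}|x_i-x_j|^2$. Cut the ring into arcs of between $n$ and $2n$ agents. Only $O(N/n)$ pairs of equal or adjacent arcs contribute.

On each such pair, subtract a constant from $x$ so that $|x_i|\le Cn/N$, and expand the square. This gives four bilinear forms in a block of $K$, each of modulus at most $C\|K\|n(n/N)^2$. Hence $\lambda_2\le C\|K\|n^2/N^2\le Cn/N^2$. By (E.1),

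$$\sigma^2\ge\max\{cN^2/n,\ (N-1)n/\pi\}\ge cN^{3/2}.\qquad∎$$

**Proposition 4, Part 1.** The shortest-path metric has $\rho_i(k)\ge(k-1)/2$, so $\mathcal H\ge2^{-\nu}N\sum_{k=2}^N1/k$. Apply Proposition 1.

**Part 2.** Stability requires a connected graph. Suppose it has $N-1+k$ links. Fix an integer $j$ with $k+2\le j\le N/64$, and put $m=\lfloor N/(8j)\rfloor\ge8$.

Choose a rooted spanning tree and delete one endpoint of each link outside it. Then repeatedly delete a deepest vertex whose remaining subtree has more than $m$ vertices, detaching that subtree. In total, we delete a set $S$ of at most $k+N/m\le2N/m$ vertices, and every remaining component has at most $m$ vertices.

Combine components into disjoint sets $X$ with sizes in $[m,2m)$, leaving fewer than $m$ vertices over. There are at least $N/(4m)\ge2j$ such sets, and no link joins two of them. Since $K\succeq0$ and $K\mathbf 1=0$,

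$$\sum_X\mathbf 1_X^\top K\mathbf 1_X\le\mathbf 1_{V\setminus S}^\top K\mathbf 1_{V\setminus S}=\mathbf 1_S^\top K\mathbf 1_S\le\frac{\pi N}m.$$

At least $j$ of the sets thus have $\mathbf 1_X^\top K\mathbf 1_X\le8\pi$. Their indicators are orthogonal and $K$-orthogonal, so the min-max principle gives $\lambda_j\le8\pi/m\le128\pi j/N$. By (E.1),

$$\frac{\sigma^2}N\ge\frac1{256\pi}\sum_{k+2\le j\le N/64}\frac1j,$$

which diverges when $k=o(N)$.

**Part 3.** The difference $x_1-x_2$ is a controllable linear system whose state both agents observe with delay $\ell$. Predictor feedback [22] gives it finite variance.

Under (II.2), its characteristic function is $\chi(s)=a(s)+P(s)e^{-s\ell}$, with $\deg P<n=\deg a$. Suppose $\chi$ has no zero with $\operatorname{Re}s\ge0$. Let $a(\zeta)=0$ with $\operatorname{Re}\zeta>0$, and let $\|P\|$ be the largest modulus of a coefficient of $P$.

The function $\log|\chi(s)/(s+1)^n|$ is bounded and harmonic on the right half-plane. Its value at $\zeta$ is therefore the Poisson average of its boundary values. On the imaginary axis,

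$$|\chi(\mathrm i\omega)|\ge\frac{|\Psi(\omega)|}{C(1+\|P\|)(1+|\omega|)^n},\qquad\Psi(\omega)=|a(\mathrm i\omega)|^2-|P(\mathrm i\omega)|^2.$$

The polynomial $\Psi$ is monic, and it has a coefficient of modulus at least $c(1+\|P\|)^2$. Indeed, $|P|^2$ dominates when $\|P\|$ is large, and otherwise the leading coefficient suffices. The roots $\xi$ of $\Psi$ thus satisfy $\prod(1+|\xi|)\ge c(1+\|P\|)^2$.

The Poisson average of $\log|\omega-\xi|$ is the logarithm of the distance from $\zeta$ to whichever of $\mathrm i\xi$ and $\mathrm i\bar\xi$ lies in the closed left half-plane. It is therefore at least $\log(1+|\xi|)-C$. Combining these bounds gives $|\chi(\zeta)|\ge c(1+\|P\|)$. On the other hand, $|\chi(\zeta)|\le C\|P\|e^{-\ell\operatorname{Re}\zeta}$. Hence $\ell\le C$. ∎
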